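\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Saito--Matsushima Bounds on the Cumulant
Generating Function of Codeword Lengths in Variable-Length Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits variable-length lossy compression with finite alphabets,
stochastic encoders, no prefix constraint, and a prescribed excess distortion
probability. Saito and Matsushima bounded the optimal normalized cumulant
generating function of codeword lengths above and below in terms of a minimum
R\'enyi entropy. We give a short, self-contained proof of both bounds, with the
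original constants and for the full range of parameters. The achievability proof
sorts a list. The converse proof deletes entries from a list and applies
H\"older's inequality. No greedy covering, majorization, or Schur concavity is
needed. Two examples show that the new argument also repairs two steps of the
original proof.
\end{abstract}

\section{Introduction}
Campbell \cite{Campbell} proposed measuring a variable-length code by the
{\it normalized cumulant generating function of codeword lengths}, and related
its optimum over lossless prefix codes to the R\'enyi entropy. Courtade and
Verd\'u studied this criterion without the prefix constraint, for lossless codes
in \cite{Courtade1} and for lossy codes that never exceed a given distortion
level in \cite{Courtade2}.

The work closest to this paper is that of Saito and Matsushima \cite{SM}. They
allow the distortion level to be exceeded with probability $\epsilon\in[0,1)$.
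For finite alphabets ${\cal X}$ and ${\cal Y}$ and stochastic encoders without
the prefix constraint, their main theorem \cite[Theorem 2]{SM} determines the
optimum to within $\log\log(1+\min\{|{\cal X}|,|{\cal Y}|\})$ bits.

We prove the same theorem with less machinery. There are two changes.
1) For achievability, we encode a reproduction of minimum R\'enyi entropy
directly. This removes the greedy code of \cite{SM}, its randomized cutoff, and
the majorization argument for its optimality.
2) For the converse, we delete the redundant entries from the list of decoder
outputs. This one operation replaces the reduction to injective decoders and
yields both alphabet sizes in the bound, for stochastic encoders as well.
The whole proof is in Sections \ref{ProofA} and \ref{ProofC}, and it quotes no
coding theorem.

Section II fixes the setting, and Section III reviews the earlier proof and the
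ideas that we borrow. Section IV states the non-asymptotic bounds, and Section V
treats the limit needed for asymptotic analysis. Section VI contains the proofs.
Section VII gives counterexamples to two intermediate claims of \cite{SM}.

\section{Problem Formulation}
The setting is that of \cite{SM}. The source $X$ takes values in a finite set
${\cal X}$, reproductions lie in a finite set ${\cal Y}$, and
$d:{\cal X}\times{\cal Y}\to[0,\infty)$ is the distortion measure. Logarithms
are to base $2$, and
\begin{align}
M:=\min\{|{\cal X}|,|{\cal Y}|\}.
\end{align}

Write $\{0,1\}^{\star}$ for the set of finite binary words, including the empty
word, and $\ell(w)$ for the length of $w$. A code consists of a possibly
stochastic encoder $f:{\cal X}\to\{0,1\}^{\star}$ and a deterministic decoder
$g:\{0,1\}^{\star}\to{\cal Y}$. No prefix condition is imposed. Probabilities
and expectations include the randomness of the encoder.

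\begin{defi}
Let $D,R\geq0$, $\epsilon\in[0,1)$, and $t>0$. The pair $(f,g)$ is a
{\it $(D,R,\epsilon,t)$ code} if
\begin{align}
\mathbb{P}[d(X,g(f(X)))>D]&\leq\epsilon, \label{dist}\\
\frac1t\log\mathbb{E}[2^{t\ell(f(X))}]&\leq R. \label{rate}
\end{align}
The infimum of the $R$ for which such a code exists is $R^{*}(D,\epsilon,t)$,
with $\inf\emptyset=+\infty$.
\end{defi}

At blocklength $n$, the source $X^n$ has an arbitrary distribution on
${\cal X}^n$, and $d_n:{\cal X}^n\times{\cal Y}^n\to[0,\infty)$ is an arbitrary
distortion measure. We write $R^{*}(n,D,\epsilon,t)$ for $1/n$ times the above
infimum when $(X,d,D)$ is replaced by $(X^n,d_n,nD)$.

\section{Previous Study}
The achievability proof in \cite{SM} chooses distortion balls greedily, makes
them disjoint, and randomizes on the last one so that the excess distortion
probability equals $\epsilon$. It bounds the cost of this code by the R\'enyi
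entropy of its output. It must then show that this entropy is minimal, for which
it invokes Schur concavity and a majorization lemma from \cite{SYM}. The same
majorization argument, for $\epsilon=0$, appears in later work on guessing
\cite[Appendix A]{Kuzuoka}. The converse in \cite{SM} reduces to an injective
decoder, quotes a Kraft-type inequality from \cite{Courtade1}, and applies
H\"older's inequality to the output of the code.\footnote{Our comments on
\cite{SM}, and its theorem and equation numbers, refer to the arXiv version. We
have not been able to consult the later journal article \cite{SMjournal}.}

Our proof borrows the following ideas. The bound on the rank of a symbol in
(\ref{rank}) is Ar{\i}kan's \cite{Arikan}. The use of H\"older's inequality in
(\ref{holder}) goes back to Campbell \cite{Campbell}. The Kraft-type inequality
(\ref{kraft}) is found in \cite{Courtade1}. All three also occur in \cite{SM},
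and we derive each where it is used. Indexing a source symbol by the first
reproduction within distortion $D$ is familiar from guessing subject to
distortion \cite{ArikanMerhav}. Assigning failures to the empty word is a device
used in \cite{Kostina15} and \cite{SM}. Our contribution is to show that these
ingredients, applied to the right lists, already give the whole theorem.

\section{Non-asymptotic Analysis}

\subsection{Preliminary: Minimum R\'enyi Entropy}
The R\'enyi entropy of order $\alpha\in(0,1)$ is
\begin{align}
H_{\alpha}(Y)=\frac{1}{1-\alpha}\log\sum_{y\in{\cal Y}}[P_Y(y)]^{\alpha}.
\end{align}

\begin{defi}[\cite{SM}]
Call a ${\cal Y}$-valued random variable $Y$, jointly distributed with $X$,
{\it admissible} if $\mathbb{P}[d(X,Y)>D]\leq\epsilon$. Set
\begin{align}
G^{D,\epsilon}_{\alpha}(X):=\min_{Y\ \mathrm{admissible}}H_{\alpha}(Y),
\label{G}
\end{align}
with the value $+\infty$ if no $Y$ is admissible.
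\end{defi}

When some $Y$ is admissible, the minimum is attained, because the admissible
kernels $P_{Y|X}$ form a compact set and $H_{\alpha}$ is continuous. The
quantity $G^{D,\epsilon}_{\alpha}(X^n)$ is defined in the same way from
$(X^n,d_n,nD)$.

\subsection{Non-Asymptotic Coding Theorem}
We state achievability first and the converse second.

\begin{lem}\label{Ach}
Let $D\geq0$, $\epsilon\in[0,1)$, and $t>0$. If an admissible $Y$ exists, then
so does a $(D,R,\epsilon,t)$ code with $R=G^{D,\epsilon}_{\frac{1}{1+t}}(X)$.
\end{lem}
\begin{IEEEproof}
Given in Section \ref{ProofA}.
\end{IEEEproof}

\begin{lem}\label{Con}
Let $D\geq0$, $\epsilon\in[0,1)$, and $t>0$. If a $(D,R,\epsilon,t)$ code
exists, then
\begin{align}
G^{D,\epsilon}_{\frac{1}{1+t}}(X)\leq R+\log\log(1+M).
\end{align}
\end{lem}
\begin{IEEEproof}
Given in Section \ref{ProofC}.
\end{IEEEproof}

If no $Y$ is admissible, then no code satisfies (\ref{dist}), and
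$R^{*}(D,\epsilon,t)$ and (\ref{G}) are both infinite. The two lemmas therefore
give the main theorem in all cases.

\begin{theorem}[{\cite[Theorem 2]{SM}}]\label{Main}
Let ${\cal X}$ and ${\cal Y}$ be finite, $D\geq0$, $\epsilon\in[0,1)$, and
$t>0$. Then
\begin{align}
&G^{D,\epsilon}_{\frac{1}{1+t}}(X)
-\log\log(1+\min\{|{\cal X}|,|{\cal Y}|\})\notag\\
&\qquad\leq R^{*}(D,\epsilon,t)\leq G^{D,\epsilon}_{\frac{1}{1+t}}(X).
\end{align}
\end{theorem}

Applying Theorem \ref{Main} to $(X^n,d_n,nD)$ gives its block form.

\begin{theorem}[{\cite[Theorem 3]{SM}}]\label{Block}
Under the same assumptions, for every $n\geq1$,
\begin{align}
&G^{D,\epsilon}_{\frac{1}{1+t}}(X^n)-\log\log(1+M^n)\notag\\
&\qquad\leq nR^{*}(n,D,\epsilon,t)\leq G^{D,\epsilon}_{\frac{1}{1+t}}(X^n).
\end{align}
\end{theorem}

\section{Asymptotic Analysis: The Limit $t\downarrow0$}
The majorization lemma is used again in \cite{SM} to pass to the limit
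$R^{*}(n,D,\epsilon,0):=\lim_{t\downarrow0}R^{*}(n,D,\epsilon,t)$. It can be
avoided there too.

\begin{defi}
Let $R_{D,\epsilon}(X^n)$ be the least mutual information $I(X^n;Y^n)$ over
admissible $Y^n$. Let $H_{D,\epsilon}(X^n)$ be the least Shannon entropy
$H(Y^n)$ over admissible $Y^n$ that are functions of $X^n$.
\end{defi}

\begin{theorem}\label{Limit}
Under the assumptions of Theorem \ref{Block}, suppose that an admissible $Y^n$
exists. Then the limit above exists, and
\begin{align}
&R_{D,\epsilon}(X^n)-\log\log(1+M^n)\notag\\
&\qquad\leq nR^{*}(n,D,\epsilon,0)\leq H_{D,\epsilon}(X^n).
\end{align}
\end{theorem}
\begin{IEEEproof}
Given in Section \ref{ProofL}.
\end{IEEEproof}

\begin{remark}
We have $\log\log(1+M^n)=O(\log n)$. Hence, whenever $R_{D,\epsilon}(X^n)$ and
$H_{D,\epsilon}(X^n)$ both equal $a_n+O(\log n)$ for a real sequence $a_n$, so
does $nR^{*}(n,D,\epsilon,0)$. The single-letter formula \cite[Theorem 5]{SM} is
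this implication applied to the expansion of Kostina, Polyanskiy, and Verd\'u
\cite{Kostina15} for stationary memoryless sources, under the conditions listed
in \cite[Theorem 4]{SM}. None of our theorems depends on that expansion.
\end{remark}

\section{Proof of Main Results}
Put $\alpha=1/(1+t)$ and $G=G^{D,\epsilon}_{\alpha}(X)$. Then
$t\alpha=1-\alpha$, and a random variable $Y$ with probabilities $p_i$ satisfies
\begin{align}
2^{tH_{\alpha}(Y)}=\Big(\sum_i p_i^{\alpha}\Big)^{1+t}. \label{renyi}
\end{align}
Enumerate $\{0,1\}^{\star}$ as $w_1,w_2,\ldots$ in order of length, so that
$\ell_i:=\ell(w_i)=\lfloor\log i\rfloor$.

\subsection{Proof of Lemma \ref{Ach}}\label{ProofA}
Let $Y$ attain the minimum in (\ref{G}). List ${\cal Y}$ as $y_1,y_2,\ldots$ so
that $p_i:=P_Y(y_i)$ is nonincreasing. Given $X$, the encoder draws $Y$ from
$P_{Y|X}$ and sends $w_i$ if $Y=y_i$. The decoder maps $w_i$ to $y_i$ and is
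arbitrary on the remaining words. Its output is $Y$, so (\ref{dist}) holds.

By the ordering, $S:=\sum_j p_j^{\alpha}\geq i\,p_i^{\alpha}$ for every $i$.
Since $2^{\ell_i}\leq i$,
\begin{align}
\mathbb{E}[2^{t\ell(f(X))}]
&\leq\sum_i p_i\,i^{t}=\sum_i p_i^{\alpha}\,(i\,p_i^{\alpha})^{t}\notag\\
&\leq S^{1+t}=2^{tG}. \label{rank}
\end{align}
This is (\ref{rate}) with $R=G$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{Con}}\label{ProofC}
Let $(f,g)$ be a $(D,R,\epsilon,t)$ code, and define the random index $N$ by
$f(X)=w_N$. Say that $y$ {\it covers} $x$ if $d(x,y)\leq D$.

From the list $g(w_1),g(w_2),\ldots$, keep only those entries that are the first
to cover some $x\in{\cal X}$. Call them, in order, $y_1,\ldots,y_m$. They are
distinct, and each $x$ accounts for at most one of them, so $m\leq M$. Also
$m\geq1$, because $\epsilon<1$.

If $g(w_N)$ covers $X$, let $y_J$ be the first entry of the list that covers
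$X$. Otherwise let $J=1$. Deletion never increases the position of an entry, so
$J\leq N$ in both cases. Moreover, $y_J$ covers $X$ whenever $g(w_N)$ does, so
$y_J$ is admissible.

With $p_i:=\mathbb{P}[J=i]$ and $K:=\sum_{i=1}^{m}2^{-\ell_i}$, we obtain
\begin{align}
2^{tG}
&\overset{(a)}{\leq}\Big(\sum_{i=1}^{m}p_i^{\alpha}\Big)^{1+t}\notag\\
&=\Big(\sum_{i=1}^{m}(p_i2^{t\ell_i})^{\alpha}
(2^{-\ell_i})^{1-\alpha}\Big)^{1+t}\notag\\
&\overset{(b)}{\leq}\mathbb{E}[2^{t\ell_J}]\,K^{t}
\overset{(c)}{\leq}2^{tR}K^{t}, \label{holder}
\end{align}
where $(a)$ is (\ref{renyi}) for the admissible variable $y_J$, $(b)$ is
H\"older's inequality, and $(c)$ uses $J\leq N$ and (\ref{rate}). Thus
$G\leq R+\log K$.

Finally, write $m+1=2^k(1+u)$ with $k$ an integer and $0\leq u<1$. The first $m$
words are all those of lengths $0,\ldots,k-1$, together with $u2^k$ words of
length $k$. Concavity gives $u\leq\log(1+u)$ on $[0,1]$, so
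\begin{align}
K=k+u\leq\log(1+m)\leq\log(1+M). \label{kraft}
\end{align}
The lemma follows. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{Limit}}\label{ProofL}
The left side of (\ref{rate}) is nondecreasing in $t$ by Jensen's inequality.
Hence so is $R^{*}(n,D,\epsilon,t)$, and the limit exists. Mapping each $x^n$ to
a reproduction of least distortion is admissible, so some function $\varphi$
attains $H_{D,\epsilon}(X^n)$. Since
$I(X^n;Y^n)\leq H(Y^n)\leq H_{\alpha}(Y^n)$ for every $Y^n$,
\begin{align}
R_{D,\epsilon}(X^n)\leq G^{D,\epsilon}_{\alpha}(X^n)
\leq H_{\alpha}(\varphi(X^n)).
\end{align}
Insert these bounds into Theorem \ref{Block} and let $t\downarrow0$. The
rightmost term tends to $H(\varphi(X^n))=H_{D,\epsilon}(X^n)$. \hfill\IEEEQED

\section{Discussion}
The two examples below play no part in the proofs. They show that the steps of
\cite{SM} that we replaced do not hold as stated, although the theorem does.

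\subsection{The Greedy Code Can Miss the Bound}
Let $X$ be uniform on $\{1,2,3\}\times\{0,1\}$, and let ${\cal Y}=\{0,1,2,3\}$.
Set $d((j,b),y)=0$ if $y=j$ or $y=b=0$, and $d((j,b),y)=1$ otherwise. Take $D=0$
and $0\leq\epsilon\leq1/32$.

The symbol $0$ covers probability $1/2$, and each other symbol covers $1/3$. The
greedy code of \cite[Section VI-A]{SM} therefore chooses $0$ first, and then
needs all of $1,2,3$. Its output distribution is
\begin{align}
\left(\tfrac12+\epsilon,\ \tfrac16,\ \tfrac16,\ \tfrac16-\epsilon\right).
\label{greedy}
\end{align}
The first coordinate of $X$ is also admissible, and its ordered distribution is
$(\frac13,\frac13,\frac13,0)$. The three largest entries of (\ref{greedy}) sum
to less than $1$. Hence (\ref{greedy}) does not majorize this distribution,
contrary to \cite[Lemma 4]{SM}.

The greedy code also exceeds the upper bound of Theorem \ref{Main}. Its fourth
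word has length $2$, so at $t=7$,
\begin{align}
\mathbb{E}[2^{7\ell(f(X))}]
\geq\left(\tfrac16-\tfrac1{32}\right)4^7>2218>3^7.
\end{align}
Its normalized cumulant generating function thus exceeds $\log3$, whereas
$G^{D,\epsilon}_{1/8}(X)\leq\log3$.

The suboptimality of greedy covering is well known for the related minimum
entropy set cover problem, which is NP-hard \cite{HK}, \cite{CFJ}. Our code is
specified by a minimizer in (\ref{G}), and we do not claim an efficient way to
find one.

\subsection{Stochastic Encoders and the Size of the Source Alphabet}
A stochastic encoder can use more than $|{\cal X}|$ words, even when the decoder
is injective on those words. Let $|{\cal X}|=1$, $|{\cal Y}|=2$, and $d\equiv0$.
Let the encoder send $w_1$ or $w_2$ with equal probability, and decode these two
words differently. The Kraft sum is $3/2$, whereas \cite[Eq.~(65)]{SM} bounds it
by $\log(1+M)=1$. Furthermore,
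\begin{align}
\frac1t\log\frac{1+2^t}{2}<1=H_{\alpha}(g(f(X)))-\log\log(1+M),
\end{align}
so \cite[Eq.~(72)]{SM} fails for this code.

The stated constant therefore cannot be obtained by bounding the entropy of the
output of an arbitrary stochastic code. The output must first be modified, and
the passage from $g(w_N)$ to $y_J$ in Section \ref{ProofC} does this.

\end{document}
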